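# A Finite-Time Analysis of Q-Learning for Storage and Inventory Control with Arbitrary Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation can diverge, and its convergence guarantees restrict the features or the discount factor. The classical exception is optimal stopping. For storage and inventory control, where every action moves the state, no comparable guarantee has been available. We give one for concave control problems with one resource and exogenous information. The algorithm is Q-learning applied to the marginal value of the resource. On a single trajectory of length $T$, its average regret is at most $2\varepsilon+O(\sqrt B\,T^{-1/4})$, where $\varepsilon$ is the root-mean-square approximation error of the best weight vector of norm at most $B$. The bound holds for arbitrary features, for every discount factor including one, and for an arbitrary exogenous process, which need not be Markov, stationary or mixing. Both terms are minimax optimal up to constants, and the guarantee extends to wide deep ReLU networks.

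## 1 Introduction

Many control problems concern a single stock, such as the charge of a battery, the water in a reservoir, or the goods in a warehouse. The stock is one-dimensional, but good decisions depend on high-dimensional information about prices, weather and demand. Value functions are therefore fitted with features or neural networks (Meinshausen and Hambly, 2004; Boogert and de Jong, 2008). This is not always reliable. On storage benchmarks, Jiang et al. (2014) found that generic approximators did much worse than structured lookup tables, which do not scale.

The theory has a corresponding gap. Tsitsiklis and Van Roy (1999) proved that Q-learning converges with arbitrary linear features in optimal stopping, where the only decision is whether to terminate. Nascimento and Powell (2013) proved convergence for concave storage problems, but with a lookup table over the exogenous state. For general Markov decision processes (MDPs), Xu and Gu (2020) analyzed Q-learning with deep networks under geometric mixing and the covariance domination condition of Melo et al. (2008). With tabular features and $A$ actions, that condition already forces the discount factor below $A^{-1/2}$. To our knowledge, it has remained open whether storage and inventory problems admit a Q-learning method that works with arbitrary features and long horizons.

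We show that they do. Our starting point is the central step of Xu and Gu (2020): although the Q-learning update is not a gradient, its inner product with the parameter error controls an error in function space. This suffices for a finite-time bound, and it survives the linearization of a wide network. They obtain the inequality from covariance domination. We show that for one resource it holds automatically, provided that errors are measured on the *slope* of the value function. Our contributions are the following.

- We prove that the Bellman operator of a concave single-resource problem is nonexpansive in $L^2$ on marginal values. The inequality has an extra term that also controls the level of the value function.
- We prove the regret bound $2\varepsilon+12\sqrt B\,T^{-1/4}$ for linear and kernel approximation, and a matching lower bound. There is no completeness, coverage, mixing or eigenvalue assumption, and no dependence on the discount factor. We extend the upper bound to deep ReLU networks.
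- For stationary data, we prove almost sure convergence of the weights in the discounted case, and vanishing regret with universal features. We also show that no fixed quadratic loss makes the temporal difference update stable for all problems with two resources.

Table 1 compares our results with the closest earlier ones.

**Table 1.** Guarantees for Q-learning and related methods.

| | Problems | Approximation | Conditions | Guarantee |
|---|---|---|---|---|
| Tsitsiklis and Van Roy (1999) | stopping | any linear | mixing, $\gamma<1$ | asymptotic |
| Bhandari et al. (2018) | stopping | any linear | mixing, $\gamma<1$ | finite-time |
| Nascimento and Powell (2013) | one resource | lookup table | finite states and horizon | asymptotic |
| Xu and Gu (2020) | general MDPs | deep ReLU | domination, mixing, $\gamma<1$ | finite-time |
| This paper | one resource | any linear, deep ReLU | any exogenous process, $\gamma\le1$ | finite-time regret |

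**Notation.** We write $L^2=L^2[0,1]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ or to the parameter space, which is a separable Hilbert space. $A^*$ is the adjoint of an operator $A$, and $\Pi_S$ is the projection onto a closed convex set $S$. The letters $C,C_0,C_1,\dots$ denote positive absolute constants. All maps are taken to be jointly measurable.

## 2 Related Work

**Stability of Q-learning.** Divergence examples go back to Baird (1995) and Tsitsiklis and Van Roy (1996). Convergence is known under covariance domination (Melo et al., 2008; Chen et al., 2022), under stability conditions on an associated switching system (Lee and Lim, 2026), and for special approximators (Gordon, 1995; Kara, 2026; Wang, 2026). Suitable exploration gives bounded iterates (Meyn, 2024), which does not imply near-optimality. Xie and Jiang (2021) need only realizability and strong coverage, but they enumerate the function class. For state aggregation, Van Roy (2006) bounded the loss per step by a constant times the sup-norm approximation error.

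**Exogenous information.** When actions do not affect the information process, any policy can be evaluated on historical data (Madeka et al., 2022; Sinclair et al., 2023). Policy search is then statistically feasible, but it is a nonconvex problem. The regret bounds of Wan et al. (2024) and Liang et al. (2026) concern finite exogenous state spaces.

**Ideas used from earlier work.** Learning derivatives of the value function goes back to Werbos (1992). Learning slopes and projecting them to restore concavity is the method of Powell et al. (2004) and Nascimento and Powell (2013). Our algorithm is its semi-gradient version. Monotonicity and bounded sensitivity of optimal decisions are classical (Zipkin, 2008; Secomandi, 2010), and related contraction properties are known for scalar conservation laws (Bolley et al., 2005). For policy evaluation, pathwise analysis appears in Schapire and Warmuth (1996), and the quadratic identity behind Lemma 6.2 appears in Ollivier (2018) and Liu and Olshevsky (2021). Our treatment of networks follows Cai et al. (2019) and Xu and Gu (2020). The new steps are Lemma 5.1 and its use to bound regret without first bounding the value error.

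## 3 Preliminaries

At date $t\ge1$ the controller holds a stock $s_{t-1}\in[0,1]$. It observes a context $x_t$ and a reward function $r_t:[0,1]^2\to\mathbb R\cup\{-\infty\}$, chooses the next stock $s_t$, and receives $r_t(s_{t-1},s_t)$. The value $-\infty$ marks infeasible moves. The process $(x_t,r_t)$ is adapted to a filtration $(\mathcal F_t)$, and $x_0,s_0$ are $\mathcal F_0$-measurable. The process is unaffected by the decisions, and its law is unknown.

Let $K\subset L^2$ be the closed convex set of nonincreasing functions with values in $[-1,1]$. We regard $q\in K$ as the marginal value of stock carried forward, and define

$$V_t[q](s)=\max_{s'\in[0,1]}\Big\{r_t(s,s')+\int_0^{s'}q\Big\},\qquad \Psi_t(q)=\frac{d}{ds}V_t[q].\tag{3.1}$$

**Definition 3.1.** The problem is a *concave single-resource problem* with discount factor $\gamma\in(0,1]$ if, almost surely, the following hold for all $t$ and all $q\in K$.

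1. The maximum in (3.1) is finite and is attained by a map $s\mapsto s'$ that is nondecreasing and $1$-Lipschitz.
2. The function $\gamma V_t[q]$ is concave and $1$-Lipschitz, so that $\gamma\Psi_t(q)\in K$.

The first condition says that an extra unit today leaves between zero and one extra unit tomorrow. The Lipschitz constant in the second fixes the unit of money. We assume Definition 3.1 throughout. The standard models satisfy it.

**Lemma 3.2.** Let $r_t(s,s')=R(\beta s-s')+h(s')$, where $\beta\in[0,1]$ and $h$ is concave and continuous. Let $R$ be concave and $1$-Lipschitz on a closed interval $I\ni0$, and $-\infty$ outside $I$. All of these may be random and depend on $t$. Then Definition 3.1 holds if, at each date, either

- (a) $h$ is $(1/\gamma-1)$-Lipschitz, or
- (b) $h$ is nonincreasing and $I\supset[0,1]$.

Here $R$ is the revenue from net outflow, $I$ encodes rate limits, $\beta$ models leakage, and $-h$ is a holding cost. Case (a) includes batteries, reservoirs, swing options and the sale of a fixed capacity. Case (b) includes lost-sales inventory with zero lead time, convex costs and disposal, with ordering and selling on alternate dates. A date that resets the stock to a fixed level at zero reward also satisfies Definition 3.1. Repeated finite-horizon episodes are therefore a special case.

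An *optimal marginal value process* is an adapted $K$-valued solution of the differentiated Bellman equation

$$q^*_{t-1}=\gamma\,\mathbb E[\Psi_t(q^*_t)\mid\mathcal F_{t-1}],\qquad t=1,\dots,T.\tag{3.2}$$

Backward recursion produces a solution from any terminal value. Our upper bounds hold for every solution, including the stationary one of Theorem 5.5. Put $Q_t^*(s)=\int_0^sq_t^*$ and $V_t^*=V_t[q_t^*]$. The suboptimality gap and the average regret are

$$\mathrm{gap}_t=V_t^*(s_{t-1})-r_t(s_{t-1},s_t)-Q_t^*(s_t)\ge0,\qquad \mathrm{Reg}_T=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{gap}_t .$$

In a discounted problem, $\mathrm{gap}_t$ is the usual difference between the optimal value and the optimal action-value of the chosen action. Without discounting, the regret bounds the lost reward directly.

**Lemma 3.3.** Let $\gamma=1$ and $\mathrm{Reg}_T<\infty$. Every adapted policy $(\tilde s_t)$ with $\tilde s_0=s_0$, including one that knows the law of the process, satisfies

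$$\frac1T\,\mathbb E\sum_{t=1}^T\big[r_t(\tilde s_{t-1},\tilde s_t)-r_t(s_{t-1},s_t)\big]\le \mathrm{Reg}_T+\frac1T .$$

## 4 The Marginal Q-Learning Algorithm

### 4.1 Linear Function Approximation

Since $r_t$ is observed, one transition gives a temporal difference at every stock level. This alone does not make Q-learning stable. Take $r_t\equiv0$ and approximate the continuation value by $\theta s$, a class that contains the true value $0$. For $\theta>0$, the update averaged over all levels is

$$\theta\leftarrow\theta-\eta\int_0^1s(\theta s-\gamma\theta)\,ds=\big(1+\eta(\gamma/2-1/3)\big)\theta .$$

It diverges whenever $\gamma>2/3$.

We approximate the marginal value instead, by a model $f(\theta;x)\in L^2$ with Jacobian $\nabla f(\theta;x)$.

> **Algorithm 1** Marginal Q-Learning
>
> **Input:** closed convex set $\Theta$, initial point $\theta_0\in\Theta$, step sizes $\eta_t$
>
> **for** $t=1,\dots,T$ **do**
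> 1. Observe $(x_t,r_t)$ and set $q_t=\Pi_Kf(\theta_{t-1};x_t)$.
> 2. Choose $s_t\in\arg\max_{s'}\{r_t(s_{t-1},s')+\int_0^{s'}q_t\}$.
> 3. Set $\delta_t=f(\theta_{t-1};x_{t-1})-\gamma\Psi_t(q_t)$.
> 4. Set $\theta_t=\Pi_\Theta\big(\theta_{t-1}-\eta_t\nabla f(\theta_{t-1};x_{t-1})^*\delta_t\big)$.

A *linear model* is $f(\theta;x)=\Phi(x)\theta$, where each operator $\Phi(x)$ has norm at most one. For these models we take $\theta_0=0$ and let $\Theta$ be the whole space. One example is $\langle\phi(x,s),\theta\rangle$ with $\|\phi(x,s)\|\le1$. Another is $\langle\phi(x),\theta(s)\rangle$ with $\|\phi(x)\|\le1$, which has separate weights at each level and $\|\theta\|^2=\int_0^1\|\theta(s)\|^2ds$.

If the model is constant on each of $k$ equal cells of $[0,1]$, then $\Pi_K$ is isotonic regression followed by clipping, which takes $O(k)$ time. The update then requires only the values of $V_t[q_t]$ at the $k+1$ grid points.

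### 4.2 Neural Function Approximation

Consider the ReLU network of depth $L\ge2$ and width $m$,

$$F(W;z)=\sqrt m\,W_L\,\sigma(W_{L-1}\cdots\sigma(W_1z)\cdots).$$

The initialization $W^0$ is independent of the exogenous process. Its entries are independent, with law $N(0,2/m)$ in the hidden layers and $N(0,1/m)$ in the last layer. Fix unit input vectors $\phi(x,j)$ for $j=1,\dots,k$. On the $j$th cell of $[0,1]$, the *neural model* equals

$$f(W;x)=F(W;\phi(x,j))-F(W^0;\phi(x,j)).$$

We start Algorithm 1 at $W^0$ and use $\Theta=\{W:\|W_l-W_l^0\|_F\le B/\sqrt m\text{ for all }l\}$.

## 5 Convergence Analysis of Marginal Q-Learning

### 5.1 Nonexpansiveness in the Space of Marginal Values

Differentiation discards the level of the value function. We record it in the scalar

$$\Lambda_t(q)=V_t[q](0)+V_t[q](1)-\int_0^1q .$$

**Lemma 5.1.** Almost surely, for all $t$ and all $q,\tilde q\in K$,

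$$\|\Psi_t(q)-\Psi_t(\tilde q)\|^2+\big(\Lambda_t(q)-\Lambda_t(\tilde q)\big)^2\le\|q-\tilde q\|^2 .$$

The first term replaces covariance domination. For a linear model, the update direction is

$$g_t(\theta)=\Phi(x_{t-1})^*\big[\Phi(x_{t-1})\theta-\gamma\Psi_t(\Pi_K\Phi(x_t)\theta)\big].$$

Suppose that $(x_{t-1},r_t,x_t)$ is stationary, and let $\bar g=\mathbb Eg_t$. Both $\Pi_K$ and $\Psi_t$ are nonexpansive, so the Cauchy–Schwarz inequality and stationarity give

$$\langle\bar g(\theta)-\bar g(\theta'),\theta-\theta'\rangle\ge(1-\gamma)\,\mathbb E\|\Phi(x_0)(\theta-\theta')\|^2.\tag{5.1}$$

This is the analogue of Lemma 6.3 of Xu and Gu (2020), with no condition on the features. It becomes trivial at $\gamma=1$. The second term of Lemma 5.1 is what lets us bound regret uniformly in $\gamma$.

### 5.2 The Main Theory

Define the approximation error of a parameter and the value error of the algorithm by

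$$\varepsilon(\theta)^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|f(\theta;x_t)-q_t^*\|^2,\qquad \mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|q_t-q_t^*\|^2 .$$

**Theorem 5.2.** Run Algorithm 1 with a linear model and a constant step size $\eta\in(0,1/4]$. For every $\gamma\in(0,1]$ and every $\theta^\circ$,

$$\mathrm{Reg}_T\le2\varepsilon(\theta^\circ)+3\sqrt\kappa,\qquad(1-\gamma^2)\,\mathrm{Err}_T\le\varepsilon(\theta^\circ)^2+\kappa,$$

where

$$\kappa=\frac{\|\theta^\circ-\theta_0\|^2}{\eta T}+28\eta+\frac4T.$$

In particular, if $1\le B\le\sqrt T$ and $\eta=B/(4\sqrt T)$, then

$$\mathrm{Reg}_T\le2\inf_{\|\theta\|\le B}\varepsilon(\theta)+12\sqrt B\,T^{-1/4}.$$

**Remark 5.3.** The bound on $\mathrm{Err}_T$ has the $T^{-1/2}$ rate of Xu and Gu (2020) and the approximation factor that Tsitsiklis and Van Roy (1999) obtained for stopping. Deducing regret from it would cost a factor $(1-\gamma^2)^{-1/2}$, which our regret bound avoids. The filtration is also arbitrary. For a deterministic sequence $(x_t,r_t)$ and $\gamma=1$, the theorem compares the algorithm with the best schedule in hindsight.

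For the neural model, let $\varepsilon_{\rm nn}=\inf_{W\in\Theta}\varepsilon(W)$, computed conditionally on $W^0$.

**Theorem 5.4.** There are absolute constants $C_0,C$ with the following property. Let $B\ge1$, $T\ge CL^2B^2$, and

$$m\ge C\max\{B^2L^{12}\log^6m,\ \log^{3/2}(kTL)\}.$$

Run Algorithm 1 with the neural model and step size $C_0B/(m\sqrt T)$. For every $\gamma\in(0,1]$, with expectations including the initialization,

$$\mathrm{Reg}_T\le2\,\mathbb E\varepsilon_{\rm nn}+C\nu,\qquad(1-\gamma^2)\,\mathrm{Err}_T\le2\,\mathbb E\varepsilon_{\rm nn}^2+C\nu^2,$$

where $\nu=\sqrt{LB}\,T^{-1/4}+B^{4/3}L^3m^{-1/6}\sqrt{\log m}$.

Stationarity gives two asymptotic results. Neither needs a mixing rate.

**Theorem 5.5.** Consider a linear model.

- (a) Let $(x_{t-1},r_t,x_t)$ be stationary and ergodic. Suppose that $\gamma<1$, $\theta\in\mathbb R^d$ and $\mathbb E\,\Phi(x_0)^*\Phi(x_0)\succ0$. With $\eta_t=1/t$, the iterates converge almost surely to the unique zero of $\bar g$.
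- (b) Let $(x_t)$ be a stationary Markov process with respect to $(\mathcal F_t)$, with marginal law $\mu$. Let $r_t$ be a fixed function of $(x_{t-1},x_t)$. For every $\gamma\in(0,1]$, equation (3.2) has a solution $q_t^*=q^*(x_t)$. If the functions $x\mapsto\Phi(x)\theta$ are dense in $L^2(\mu;L^2)$, then the step size $\eta=1/(4\sqrt T)$ gives $\mathrm{Reg}_T\to0$.

For Euclidean contexts, Gaussian kernel features with separate weights at each level satisfy the density condition for every $\mu$.

The last two results describe the limits of these guarantees.

**Theorem 5.6.** Let $\gamma=1$, $1\le B\le\sqrt T$ and $0\le\varepsilon\le1/2$. For every algorithm there are a concave single-resource problem and a linear model with $\inf_{\|\theta\|\le B}\varepsilon(\theta)\le\varepsilon$ such that

$$\mathrm{Reg}_T\ge\max\{\varepsilon/4,\ \sqrt B\,T^{-1/4}/12\}.$$

**Proposition 5.7.** Consider two stocks $(s^1,s^2)\in[0,1]^2$, and let $\langle\cdot,\cdot\rangle_\circ$ be any inner product on the span of the functions $s^1$ and $s^1s^2$. There are a zero-reward concave problem with undiscounted Bellman operator $P$, a feature $\phi$ in this span, and $\gamma<1$ such that

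$$\theta\leftarrow\theta-\eta\langle\phi,\theta\phi-\gamma P(\theta\phi)\rangle_\circ$$

diverges from every $\theta\ne0$, for every $\eta>0$.

## 6 Proof of the Main Results

We treat both models together. Suppose that at date $t$ the algorithm uses $\mathcal F_t$-measurable maps $f_t(\cdot)$ and $G_t(\cdot)$ in place of $f(\cdot;x_t)$ and its Jacobian. Assume that $f_t(\theta_0)\in K$, that $f_t$ is $1$-Lipschitz on $\Theta$, and that for all $\theta,\theta'\in\Theta$,

$$\|G_t(\theta)\|_{\rm op}\le1,\qquad\|f_t(\theta')-f_t(\theta)-G_t(\theta)(\theta'-\theta)\|\le\varepsilon_{\rm lin}.\tag{6.1}$$

Linear models satisfy these conditions with $\varepsilon_{\rm lin}=0$. Let the step size be a constant $\eta\le1/4$. Put $q_0=f_0(\theta_0)$ and define

$$\begin{aligned}
a_t&=q_t-q_t^*,&b_t&=\Psi_t(q_t)-\Psi_t(q_t^*),&c_t&=\Lambda_t(q_t)-\Lambda_t(q_t^*),\\
z_t&=f_t(\theta_t)-q_t,&e_t&=a_t+z_t,&\rho_t&=e_{t-1}-\gamma b_t .
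\end{aligned}$$

For fixed $T$, all these quantities are bounded. Lemma 5.1 gives $\|b_t\|^2+c_t^2\le\|a_t\|^2\le4$. Hence $N_t=\|a_t\|^2-\gamma^2\|b_t\|^2$ satisfies

$$N_t\ge c_t^2+(1-\gamma)^2\|b_t\|^2,\qquad N_t\ge(1-\gamma^2)\|a_t\|^2.\tag{6.2}$$

The first lemma shows that regret depends on how the error changes from one date to the next.

**Lemma 6.1.** Almost surely, $\mathrm{gap}_t\le3$ for all $t$, and

$$2\sum_{t=1}^T\mathrm{gap}_t\le4+\sum_{t=1}^T\big(\|a_{t-1}-b_t\|+|c_t|\big).$$

The second lemma is a pathwise form of (5.1). It retains the terms that survive at $\gamma=1$.

**Lemma 6.2.** Almost surely,

$$2\sum_{t=1}^T\langle\rho_t,e_{t-1}\rangle\ge\sum_{t=1}^T\big(\|\rho_t\|^2+\|z_{t-1}\|^2+N_t-4\eta\|\delta_t\|\big)-4 .$$

### 6.1 Proof of Theorem 5.2

Fix $\theta^\circ\in\Theta$. We prove the two bounds in the general setting above, with $\varepsilon(\theta^\circ)$ replaced by $\bar\varepsilon=\varepsilon(\theta^\circ)+\varepsilon_{\rm lin}$. Define

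$$u_t=e_t-G_t(\theta_t)(\theta_t-\theta^\circ).$$

Since $e_t=f_t(\theta_t)-q_t^*$, condition (6.1) shows that $u_t$ is within $\varepsilon_{\rm lin}$ of $f_t(\theta^\circ)-q_t^*$. Thus $T^{-1}\sum_{t=1}^T\mathbb E\|u_{t-1}\|^2\le\bar\varepsilon^2$.

**The parameter recursion.** The projection $\Pi_\Theta$ is nonexpansive, so

$$\|\theta_t-\theta^\circ\|^2\le\|\theta_{t-1}-\theta^\circ\|^2-2\eta\langle\delta_t,e_{t-1}-u_{t-1}\rangle+\eta^2\|\delta_t\|^2 .$$

The difference $\rho_t-\delta_t=\gamma\Psi_t(q_t^*)-q_{t-1}^*$ has conditional mean zero by (3.2), and $e_{t-1}-u_{t-1}$ is $\mathcal F_{t-1}$-measurable. Taking expectations and summing gives

$$2\sum_{t=1}^T\mathbb E\langle\rho_t,e_{t-1}-u_{t-1}\rangle\le\frac{\|\theta^\circ-\theta_0\|^2}{\eta}+\eta\sum_{t=1}^T\mathbb E\|\delta_t\|^2 .$$

Apply Lemma 6.2, and use $\|\rho\|^2-2\langle\rho,u\rangle=\|\rho-u\|^2-\|u\|^2$. We obtain

$$\sum_{t=1}^T\mathbb E\big[\|\rho_t-u_{t-1}\|^2+\|z_{t-1}\|^2+N_t\big]\le T\bar\varepsilon^2+\frac{\|\theta^\circ-\theta_0\|^2}{\eta}+4+\eta\sum_{t=1}^T\mathbb E\big[\|\delta_t\|^2+4\|\delta_t\|\big].$$

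Both $q_{t-1}$ and $\gamma\Psi_t(q_t)$ lie in $K$, so $\|\delta_t\|\le\|z_{t-1}\|+2$. Therefore

$$\|\delta_t\|^2+4\|\delta_t\|\le\|z_{t-1}\|^2+8\|z_{t-1}\|+12\le2\|z_{t-1}\|^2+28.$$

Let $\mathcal E_t=\|\rho_t-u_{t-1}\|^2+\frac12\|z_{t-1}\|^2+N_t$. Since $\eta\le1/4$, we conclude that

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E_t\le\bar\varepsilon^2+\kappa.\tag{6.3}$$

**The value error.** The second inequality in (6.2) and (6.3) give $(1-\gamma^2)\mathrm{Err}_T\le\bar\varepsilon^2+\kappa$.

**The regret.** By the definitions,

$$a_{t-1}-b_t=u_{t-1}+(\rho_t-u_{t-1})-z_{t-1}-(1-\gamma)b_t .$$

The first inequality in (6.2) and Cauchy–Schwarz with weights $1,2,1,1$ give

$$\|a_{t-1}-b_t\|+|c_t|\le\|u_{t-1}\|+\sqrt{5\mathcal E_t}.$$

Lemma 6.1, Jensen's inequality and (6.3) now yield

$$\mathrm{Reg}_T\le\frac2T+\frac{\bar\varepsilon}2+\frac{\sqrt5}2\sqrt{\bar\varepsilon^2+\kappa}\le2\bar\varepsilon+3\sqrt\kappa,$$

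where we used $2/T\le\sqrt\kappa$.

Finally, if $\|\theta^\circ-\theta_0\|\le B$ and $\eta=B/(4\sqrt T)$ with $B\ge1$, then $\kappa\le15B/\sqrt T$. Since $3\sqrt{15}<12$, the last claim follows. ∎

### 6.2 Proof of Theorem 5.4

We use the following published estimates.

**Lemma 6.3** (Cao and Gu, 2019, Lemmas 4.1 and B.3). Fix $n$ unit inputs and a radius $\omega\le C_2L^{-6}(\log m)^{-3}$. With probability at least $1-C_3nL^2\exp(-C_4m\omega^{2/3}L)$ over $W^0$, the following hold at each of these inputs $z$, for all $W,W'$ whose layers are within Frobenius distance $\omega$ of those of $W^0$:

$$\|\nabla F(W;z)\|\le C_1\sqrt{mL},$$

$$|F(W';z)-F(W;z)-\langle\nabla F(W;z),W'-W\rangle|\le C_5\,\omega^{4/3}L^3\sqrt{m\log m}.$$

We may assume $C_1\ge1$. Take $\omega=B/\sqrt m$, which is admissible by the condition on $m$. Given $W^0$, call a context *good* if both estimates hold at its $k$ inputs. The contexts do not depend on $W^0$. Applying Lemma 6.3 conditionally on them shows that $x_0,\dots,x_T$ are all good with probability at least $1-1/T$.

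Rescale the parameters by $\theta=C_1\sqrt{mL}\,W$, and put $B'=C_1LB$. Every point of $\Theta$ is then within distance $B'$ of $\theta_0$. With $C_0=1/(4C_1)$, the step size becomes $B'/(4\sqrt T)\le1/4$. At a good context, the model is $1$-Lipschitz and satisfies (6.1) with

$$\varepsilon_{\rm lin}=C_5B^{4/3}L^3m^{-1/6}\sqrt{\log m}.$$

Conditioning on all contexts being good would destroy (3.2). We therefore compare the algorithm with an auxiliary run. It uses the network at good contexts, and $f_t\equiv q_t^*$, $G_t\equiv0$ at the others. Conditionally on $W^0$, this run satisfies the assumptions of Section 6, and its approximation error is at most that of the network. Section 6.1 therefore applies with approximation error $\varepsilon_{\rm nn}+\varepsilon_{\rm lin}$ and $\kappa\le15B'/\sqrt T$.

The two runs coincide when all contexts are good. In either run, $\mathrm{gap}_t\le3$ and $\|q_t-q_t^*\|^2\le4$. Returning to the actual algorithm thus adds at most $4/T$ to each bound. Taking expectations over $W^0$ completes the proof. ∎

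### 6.3 Proof of Theorem 5.5

**Part (a).** Each $g_t$ is $2$-Lipschitz and satisfies $\|g_t(\theta)\|\le1+\|\theta\|$. By (5.1), $\bar g$ is strongly monotone with some constant $\lambda>0$, so it has a unique zero $\theta^*$. Almost surely,

$$\zeta_n:=\sup_\theta\frac{\|n^{-1}\sum_{t\le n}g_t(\theta)-\bar g(\theta)\|}{1+\|\theta\|}\to0 .$$

For the linear part of $g_t$ this is the ergodic theorem. The remaining part is $1$-Lipschitz and bounded by one. Its averages therefore converge uniformly on balls, and outside a ball of radius $D$ it contributes at most $2/(1+D)$.

Fix a small $\tau>0$. For $n\ge1/\tau$, let $n'=n+\lceil\tau n\rceil$, $\tau_n=(n'-n)/n\in[\tau,2\tau]$ and $M=1+\|\theta_n\|$. For $n\le t\le n'$, the growth bound on $g_t$ gives $\|\theta_t-\theta_n\|=O(\tau M)$, and $|1/t-1/n|\le2\tau/n$. Once $\zeta_n,\zeta_{n'}\le\tau^2$, it follows that

$$\theta_{n'}=\theta_n-\frac1n\sum_{t=n+1}^{n'}g_t(\theta_n)+O(\tau^2M)=\theta_n-\tau_n\bar g(\theta_n)+O(\tau^2M).$$

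Strong monotonicity and the Lipschitz bound give

$$\|\theta-\tau_n\bar g(\theta)-\theta^*\|^2\le(1-2\lambda\tau_n+4\tau_n^2)\|\theta-\theta^*\|^2.$$

Hence, for sufficiently small $\tau$ and all large $n$,

$$\|\theta_{n'}-\theta^*\|\le(1-\lambda\tau/2)\|\theta_n-\theta^*\|+C\tau^2(1+\|\theta^*\|).$$

Iterating over blocks, and including the movement within each block, gives $\limsup_t\|\theta_t-\theta^*\|=O(\tau)$. The constant depends only on $\lambda$ and $\theta^*$. Letting $\tau\to0$ proves (a).

**Part (b).** The $K$-valued functions form a bounded closed convex subset of the Hilbert space $L^2(\mu;L^2)$. The map

$$q\mapsto\gamma\,\mathbb E[\Psi_1(q(x_1))\mid x_0=\cdot\,]$$

preserves this set. It is nonexpansive by Lemma 5.1, Jensen's inequality and stationarity. Every nonexpansive self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point (Browder, 1965). By the Markov property, a fixed point $q^*$ gives a solution of (3.2).

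For this solution, $\varepsilon(\theta^\circ)$ does not depend on $T$. Theorem 5.2 gives $\limsup_T\mathrm{Reg}_T\le2\varepsilon(\theta^\circ)$ for every $\theta^\circ$. By density, the right side can be made arbitrarily small. ∎

### 6.4 Proofs of Theorem 5.6 and Proposition 5.7

*Proof of Theorem 5.6.* We use Assouad's method. Fix $\Delta\in[0,1/2]$, a positive integer $M\ge8\Delta^2T$, and signs $v\in\{-1,1\}^M$. The contexts are independent and uniform on $\{1,\dots,M\}$. Let $r_t(s,s')=Y_ts$, where $Y_t\in\{-1,1\}$ is drawn with conditional mean $\Delta v(x_{t-1})$, independently of $x_t$.

Definition 3.1 holds, because the maximizer can be taken independent of $s$ and $\Psi_t\equiv Y_t$. Equation (3.2) is solved by $q_t^*\equiv\Delta v(x_t)$. The gap is $\Delta(1-s_t)$ if $v(x_t)=1$, and $\Delta s_t$ otherwise. We use the model $\Phi(x)\theta\equiv\theta(x)$ with $\theta\in\mathbb R^M$.

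Condition on $x_t=j$, and compare two sign vectors that differ only at $j$. The Kullback–Leibler divergence between the laws of the observed data is at most

$$\frac TM\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4T\Delta^2}M\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The average of the two expected gaps is therefore at least $\Delta/4$. Averaging over $j$, $t$ and $v$ shows that $\mathrm{Reg}_T\ge\Delta/4$ for some $v$.

For the first bound, take $\Delta=\varepsilon$ and $M$ large. Then $\theta=0$ has approximation error $\varepsilon$. For the second, take $M=\lceil B\sqrt T\rceil$ and $\Delta^2=M/(8T)\le1/4$. Then $\theta=\Delta v$ is exact, $\|\theta\|^2=M^2/(8T)\le B^2$, and $\Delta/4\ge\sqrt B\,T^{-1/4}/12$. ∎

*Proof of Proposition 5.7.* Consider two problems that leave the first stock unchanged. One always empties the second stock, and the other always fills it. Their Bellman operators are $(P_iQ)(s^1,s^2)=Q(s^1,i)$ for $i=0,1$.

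Both operators fix $v=s^1$. Moreover, $P_0$ annihilates $s^1s^2$ and $P_1$ annihilates $s^1s^2-v$. These two functions cannot both be orthogonal to $v$. Hence for some $P\in\{P_0,P_1\}$ there is $w$ with $Pw=0$ and $\langle v,w\rangle_\circ<0$. For $\phi=v+\alpha w$ with small $\alpha>0$,

$$\langle\phi,\phi-P\phi\rangle_\circ=\alpha\langle v,w\rangle_\circ+\alpha^2\langle w,w\rangle_\circ<0 .$$

For $\gamma$ close to one, the update therefore multiplies $\theta$ by a constant greater than one. ∎

## 7 Conclusions

For concave control of one resource, Q-learning on marginal values works with arbitrary linear features and with wide deep networks. Its average regret is at most twice the approximation error plus a vanishing term, whatever the discount factor and the dependence in the data. For norm-bounded linear classes, the bound is optimal up to constants.

The analysis requires observing the whole one-step reward function, so it does not cover censored demand. It also excludes fixed ordering costs, which destroy concavity. We do not know whether a second-order variant attains average regret of order $\sqrt{d/T}$ with $d$ features, uniformly in $\gamma$. Proposition 5.7 shows that several resources will need more than a different choice of norm.

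## Appendix A. Proof of Supporting Lemmas

### A.1 Proof of Lemma 3.2

Fix $q\in K$, and write $V=V_t[q]$ and $J(y)=h(y)+\int_0^yq$. The feasible set at $s$ is a compact interval containing $\beta s$. The objective is continuous on it, so there is a smallest maximizer. The function $V$ is concave, since it is a partial maximum of a jointly concave function.

Take $s<\bar s$, with smallest maximizers $y,\bar y$ and outflows $w=\beta s-y$, $\bar w=\beta\bar s-\bar y$. Let $D=\beta(\bar s-s)$. We use the following fact: replacing two points by two points between them with the same sum cannot decrease the sum of the values of a concave function.

Suppose that $\bar y<y$, and exchange the two choices. The new outflows $\beta s-\bar y$ and $\beta\bar s-y$ lie between $w$ and $\bar w$ and have the same sum. The total objective does not decrease, so both new choices are optimal. This contradicts the minimality of $y$.

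Suppose that $\bar y>y+D$, and choose $\bar y-D$ at $s$ and $y+D$ at $\bar s$. This exchanges the outflows and does not decrease the sum of the values of $J$. So $y+D$ is optimal at $\bar s$, which contradicts the minimality of $\bar y$.

Thus $\bar y-y$ and $\bar w-w$ are nonnegative and sum to $D$. This proves the first condition of Definition 3.1. For the second, write

$$V(\bar s)-V(s)=R(\bar w)-R(w)+J(\bar y)-J(y).$$

In case (a), both $R$ and $J$ are $(1/\gamma)$-Lipschitz, so the absolute value of this expression is at most $D/\gamma$. In case (b), both have slopes at most one, so the expression is at most $D$. Also, $y$ is feasible at $\bar s$, because its outflow lies in $[w,1]\subset I$. Hence $V(\bar s)\ge V(s)-D$. ∎

### A.2 Proof of Lemma 3.3

For any feasible adapted policy, the definition of the gap gives

$$r_t(s_{t-1},s_t)=V_t^*(0)+Q_{t-1}^*(s_{t-1})-Q_t^*(s_t)-\mathrm{gap}_t+\int_0^{s_{t-1}}\big(\Psi_t(q_t^*)-q_{t-1}^*\big).$$

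The last term is a bounded martingale difference by (3.2). Sum this identity over $t$ for each of the two policies and subtract. The terms $V_t^*(0)$ and $Q_0^*(s_0)$ cancel, the gaps of $(\tilde s_t)$ are nonnegative, and $|Q_T^*(s_T)-Q_T^*(\tilde s_T)|\le1$. Taking expectations proves the claim. ∎

### A.3 Proof of Lemma 5.1

We omit the index $t$. Let $a=q-\tilde q$, $A(s)=\int_0^sa$ and $U=V[q]-V[\tilde q]$. For $\lambda\in[0,1]$, let $\pi_\lambda$ be a nondecreasing $1$-Lipschitz maximizer for $\tilde q+\lambda a\in K$.

For fixed $s$, the function $\lambda\mapsto V[\tilde q+\lambda a](s)$ is a maximum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and $A(\pi_\lambda(s))$ is a subgradient at $\lambda$. This subgradient is monotone in $\lambda$, hence measurable, and

$$U(s)=\int_0^1A(\pi_\lambda(s))\,d\lambda.\tag{A.1}$$

Fix $\lambda$ and an integer $n\ge1$, and put $y_i=\pi_\lambda(i/n)$. Since $0\le y_i-y_{i-1}\le1/n$, Cauchy–Schwarz gives

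$$n\sum_{i=1}^n\big(A(y_i)-A(y_{i-1})\big)^2\le\sum_{i=1}^n\int_{y_{i-1}}^{y_i}a^2=\int_{y_0}^{y_n}a^2 .$$

The rest of the interval has length at most one, so

$$\big(A(y_0)+A(y_n)-A(1)\big)^2=\Big(\int_0^{y_0}a-\int_{y_n}^1a\Big)^2\le\int_0^{y_0}a^2+\int_{y_n}^1a^2 .$$

Add these two inequalities and integrate over $\lambda$. Jensen's inequality and (A.1) give

$$n\sum_{i=1}^n\Big(U\big(\tfrac in\big)-U\big(\tfrac{i-1}n\big)\Big)^2+\big(U(0)+U(1)-A(1)\big)^2\le\|a\|^2 .$$

The second term equals $(\Lambda(q)-\Lambda(\tilde q))^2$. Since $U$ is Lipschitz, the first term is the squared norm of the cellwise average of $U'=\Psi(q)-\Psi(\tilde q)$. It converges to $\|U'\|^2$ along dyadic $n$, which proves the lemma. ∎

### A.4 Proof of Lemma 6.1

Let $\chi_s=\mathbf 1_{[0,s]}-\mathbf 1_{(s,1]}$, so that $\|\chi_s\|=1$. Every Lipschitz function $U$ on $[0,1]$ satisfies

$$2U(s)=U(0)+U(1)+\langle\chi_s,U'\rangle.\tag{A.2}$$

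The action is greedy for $q_t$, so $r_t(s_{t-1},s_t)=V_t[q_t](s_{t-1})-\int_0^{s_t}q_t$. Consequently,

$$\mathrm{gap}_t=\int_0^{s_t}a_t-\big(V_t[q_t]-V_t^*\big)(s_{t-1}).$$

Applying (A.2) to both terms gives

$$2\,\mathrm{gap}_t=\langle\chi_{s_t},a_t\rangle-\langle\chi_{s_{t-1}},b_t\rangle-c_t .$$

Each term on the right has absolute value at most two, so $\mathrm{gap}_t\le3$. This uses only $q_t\in K$ and no property of the model. Summing over $t$ gives

$$2\sum_{t=1}^T\mathrm{gap}_t=\langle\chi_{s_T},a_T\rangle-\langle\chi_{s_0},a_0\rangle+\sum_{t=1}^T\big(\langle\chi_{s_{t-1}},a_{t-1}-b_t\rangle-c_t\big).$$

The lemma follows from Cauchy–Schwarz. ∎

### A.5 Proof of Lemma 6.2

Since $e_{t-1}-\rho_t=\gamma b_t$,

$$2\langle\rho_t,e_{t-1}\rangle=\|\rho_t\|^2+\|e_{t-1}\|^2-\gamma^2\|b_t\|^2.\tag{A.3}$$

For $t\ge1$,

$$\langle a_t,z_t\rangle=\langle q_t-q_t^*,f_t(\theta_{t-1})-q_t\rangle+\langle a_t,f_t(\theta_t)-f_t(\theta_{t-1})\rangle .$$

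The first term is nonnegative, because $q_t=\Pi_Kf_t(\theta_{t-1})$ and $q_t^*\in K$. The second is at least $-2\eta\|\delta_t\|$, because $\|a_t\|\le2$, $f_t$ is $1$-Lipschitz, and $\|\theta_t-\theta_{t-1}\|\le\eta\|\delta_t\|$. Thus

$$\|e_t\|^2\ge\|a_t\|^2+\|z_t\|^2-4\eta\|\delta_t\|\qquad(t\ge1).$$

At $t=0$ we have $z_0=0$ and $e_0=a_0$. Insert these relations into (A.3) and sum over $t$. The lemma then follows from $\sum_{t=1}^T\|a_{t-1}\|^2\ge\sum_{t=1}^T\|a_t\|^2-4$. ∎
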